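# BOOTSTRAPPING THE GENERAL EMPIRICAL PROCESS WITHOUT EXCHANGEABILITY

Claude

*Autonomous unpublished manuscript*

We ask how much exchangeability is needed in the almost sure central limit theorem for the weighted bootstrap. We keep the other conditions of Præstgaard and Wellner, uniformly over the coordinates, and assume only that the second-moment matrix of the centered weights has norm $o(n/\log n)$. The theorem then holds for every countable Donsker class whose envelope $F$ is square integrable and satisfies $P(F>t)=O(1/(t^2\log t))$. This tail condition is exact. If $P$ is nonatomic and a square-integrable $F$ violates it, the theorem fails for some Donsker class with envelope $F$ and some weights with the same order statistics, marginals and covariance matrix as Efron's. The tail condition can be dropped for bounded weights when the norm is $O(n^{1-\eta})$, $\eta>0$, and for pairwise exchangeable weights. The two rates cannot be relaxed to $O(n/\log n)$ and $n^{1-o(1)}$, respectively.

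*AMS subject classifications.* Primary 60F17, 62G09; secondary 60B12.

*Key words and phrases.* Bootstrap, exchangeability, uncorrelated weights, empirical process.

## 1. Introduction

Let $X_1,X_2,\dots$ be iid with law $P$, and let $\mathcal F$ be a class of functions with envelope $F=\sup_{f\in\mathcal F}|f|$. A vector $W_n=(W_{n1},\dots,W_{nn})$ of nonnegative random weights with sum $n$, drawn independently of the data, defines the bootstrap empirical process

$$\hat{\mathbb X}_n=\frac1{\sqrt n}\sum_{j=1}^n\xi_{nj}\,\delta_{X_j},\qquad \xi_{nj}=W_{nj}-1 .$$

Multinomial weights give Efron's bootstrap. For these, Giné and Zinn (1990) proved that the conditional law of $\hat{\mathbb X}_n$ converges almost surely to that of the $P$-Brownian bridge $G_P$ exactly when $\mathcal F$ is $P$-Donsker and $PF^2<\infty$. Præstgaard and Wellner (1993), cited below as PW, extended the direct half to exchangeable weights. Under conditions on the size of the weights, the same two hypotheses imply

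$$\hat{\mathbb X}_n\Rightarrow cG_P\quad\text{in }l^\infty(\mathcal F)\quad\text{for almost every data sequence,}\tag{1.1}$$

where $c$ depends only on the weights.

In their Remark 3.1, PW observe that exchangeable weights with a fixed sum have correlation $-1/(n-1)$. Is this all that (1.1) needs from exchangeability? Their proof uses much more, since it passes through sampling without replacement and a reverse martingale. But many resampling plans have small correlations and little further symmetry. Examples are the balanced half-samples of McCarthy (1969) and the balanced jackknife of Shao and Wu (1989).

We show that, under the size conditions of PW, the answer is yes for bounded weights. For general weights it is yes at the price of one further condition on the envelope,

$$\sup_{t\ge2}\ t^2\log t\;P(F>t)<\infty .\tag{1.2}$$

For nonatomic $P$, no weaker condition on a square-integrable envelope will do. Informally, the logarithm arises because the weights may be arranged differently for each $n$. Between $N$ and $2N$ there are $N$ chances for the arrangement to line up with the data, which is enough to align about $\log N$ observations. Condition (1.2) keeps the sum of the $\log N$ largest values of $F(X_j)$ of order $\sqrt N$.

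For iid multipliers, the analogue of (1.1) is due to Ledoux, Talagrand and Zinn [see Ledoux and Talagrand (1988)]. The closest results for uncorrelated multipliers concern real-valued data. Salem and Zygmund (1954) proved an almost sure central limit theorem for the trigonometric system, which Angst and Poly (2021) refined. Bobkov (2003) treated uncorrelated variables with Bernoulli coefficients, and Bercu and Bryc (2007) considered nearly orthogonal arrays and data with bounded third moments. The use of the largest eigenvalue as a measure of dependence comes from the theory of randomized sums; see Bobkov, Chistyakov and Götze (2023). Convergence in probability can be studied through the joint law of independent bootstrap copies [Bücher and Kojadinovic (2019)], and Palm and Nagler (2025) treat dependent multipliers under entropy conditions. We know of no earlier almost sure theorem for arbitrary Donsker classes under a covariance condition alone.

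Our proof sorts the observations by size, as in the treatment of strong laws by Ledoux and Talagrand (1991). The small ones are handled by Talagrand's inequality in the form of Klein and Rio (2005). For the large ones we adapt Lindeberg's method, replacing their weights one at a time by independent signs. By convexity the error is essentially linear in the weights, so the covariance controls it. For pairwise exchangeable weights we use the martingale method of Yurinskii (1974) and Maurey (1979). The counterexample is built from sparse finite blocks, in the manner of Ledoux and Talagrand (1986).

Throughout, all classes are countable and consist of measurable functions, so no questions of measurability arise. We write $E_W$ and $\Pr_W$ for expectation and probability with the data held fixed, and $\|z\|_{\mathcal H}=\sup_{h\in\mathcal H}|z(h)|$. The $\varepsilon_j$ are independent Rademacher variables, and $C$ denotes universal constants.

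## 2. Main results

The results of this section are proved in Section 5. Put $Q_n(t)=\max_j\Pr(|\xi_{nj}|>t)$, and consider the following conditions on the array $\mathbf W$.

- **A1.** Each $W_n$ is exchangeable.
- **A2.** $W_{nj}\ge0$ and $\sum_jW_{nj}=n$.
- **A3.** $M\equiv\sup_n\int_0^\infty\sqrt{Q_n(t)}\,dt<\infty$.
- **A4.** $\lim_{s\to\infty}\limsup_n\sup_{t\ge s}t^2Q_n(t)=0$.
- **A5.** $n^{-1}\sum_j\xi_{nj}^2\to c^2>0$ in probability.

Under A1 these are equivalent to the conditions of PW. Their Theorem 2.1 says that A1–A5 imply (1.1) for every $P$-Donsker class with $PF^2<\infty$.

Let $\lambda_n$ be the largest eigenvalue of the matrix $(E\xi_{ni}\xi_{nj})_{i,j\le n}$. Under A2 and A3 we always have $\lambda_n=O(n)$. If A1 also holds, then $\lambda_n=n\operatorname{Var}(W_{n1})/(n-1)$ is bounded.

**THEOREM 2.1.** *Let $\mathbf W$ satisfy A2–A5, with $\lambda_n=o(n/\log n)$. If $\mathcal F$ is $P$-Donsker, $PF^2<\infty$ and (1.2) holds, then (1.1) holds.*

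Condition (1.2) cannot be weakened, even for weights that have the marginals and covariances of an exchangeable scheme.

**THEOREM 2.2.** *Let $\mathbf V$ satisfy A1–A5, and suppose that $n^{-1}\sum_j\delta_{V_{nj}}$ converges weakly, in probability, to a nonrandom law $\mu$ with unbounded support. Let $P$ be nonatomic, and let $F\ge0$ satisfy $PF^2<\infty$ but not (1.2). Then there are a $P$-Donsker class $\mathcal F$ with envelope $F$ and an array $\mathbf W$ such that:*

*(i) each $W_n$ is a random rearrangement of $V_n$, with the same one-dimensional marginals and the same covariance matrix;*

*(ii) for almost every data sequence, $\|\hat{\mathbb X}_n\|_{\mathcal F}\to\infty$ in $\Pr_W$-probability along a subsequence.*

By (i), this array satisfies A2–A5 with $\lambda_n$ bounded. Taking $\mathbf V$ to be Efron's weights, we obtain a characterization.

**COROLLARY 2.1.** *Let $P$ be nonatomic and $0\le F\in L_2(P)$. Then (1.1) holds for all $P$-Donsker classes with envelope $F$ and all arrays satisfying A2–A5 with $\lambda_n=o(n/\log n)$ if and only if $F$ satisfies (1.2).*

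In two cases nothing is lost by giving up A1. Call $W_n$ *pairwise exchangeable* if all pairs $(W_{ni},W_{nj})$, $i\ne j$, have the same law.

**THEOREM 2.3.** *Let $\mathbf W$ satisfy A2–A5, and suppose that either*

*(a) the weights are uniformly bounded and $\lambda_n=O(n^{1-\eta})$ for some $\eta>0$, or*

*(b) each $W_n$ is pairwise exchangeable.*

*Then (1.1) holds for every $P$-Donsker class with $PF^2<\infty$.*

The rates in Theorems 2.1 and 2.3(a) are already needed for a single function.

**PROPOSITION 2.1.** *Let $P$ be uniform on $[0,1]$. In each case below there are an array with $0\le W_{nj}\le2$ that satisfies A2–A5, and a function $f$, such that almost surely $\hat{\mathbb X}_n(f)$ has no normal limit.*

*(a) For any $r>0$, one can have $\lambda_n\le rn/\log n$ for large $n$, and $|f|=1$.*

*(b) For any $r_n\in(0,1]$ with $\log r_n=o(\log n)$, one can have $\lambda_n\le r_nn$ for large $n$, and $Pf^2<\infty$.*

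## 3. Examples

A scheme defined only for some sample sizes can be completed by any exchangeable scheme with the same $c$. The theorems then apply along those sizes.

**EXAMPLE 3.1** (Balanced designs). Take a Hadamard matrix of order $n$ whose first row consists of ones. Let $\xi_n$ be one of the other rows, chosen at random and multiplied by a random sign. These $2(n-1)$ half-samples are pairwise exchangeable, so Theorem 2.3 applies with $c=1$. It also applies to the delete-$h_n$ jackknife run over the blocks of a balanced incomplete block design, when $h_n/n\to\alpha\in(0,1)$; here $c^2=\alpha/(1-\alpha)$. Such plans thus estimate the whole law of the empirical process, and not only its covariance.

**EXAMPLE 3.2** (Deterministic weights). Example 3.6 of PW permutes a fixed vector in all $n!$ ways. For prime $n$, Theorem 2.3(b) shows that the $n(n-1)$ permutations $j\mapsto aj+b \pmod n$, $a\neq0$, suffice under the same conditions.

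**EXAMPLE 3.3** (Fourier weights). Let $\xi_{nj}=\cos(2\pi jk/n)$, with $k$ uniform on $\{1,\dots,n-1\}$. Then A2–A5 hold with $c^2=1/2$, and $\lambda_n\le n/(n-1)$ by Parseval's identity. By Theorem 2.3(a), the empirical distribution of the $n-1$ processes

$$\sqrt{2/n}\,\sum_{j=1}^n\cos(2\pi jk/n)\,\delta_{X_j},\qquad 1\le k<n,$$

converges almost surely to the law of $G_P$, for every Donsker class with $PF^2<\infty$. This is a Salem–Zygmund theorem for empirical processes.

**EXAMPLE 3.4** (Resampling groups). Apply Efron's bootstrap to fixed groups of $b$ observations each. Then $\lambda_n=b$, and Theorem 2.1 covers $b=o(n/\log n)$.

**EXAMPLE 3.5** (The classical schemes). The hypergeometric and delete-$h_n$ jackknife weights of PW are bounded. Hence (1.1) survives any rearrangement of them that preserves their means and covariances. Efron's bootstrap and the Bayesian bootstrap fall under Theorem 2.2, with $\mu$ Poisson and exponential, respectively.

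**REMARK 3.1.** Condition (1.2) holds if $PF^2\log(2+F)<\infty$. It also holds if $PF^2<\infty$ and $t^2P(F>t)$ is eventually nonincreasing. It fails, although $PF^2<\infty$, if $F$ equals $t_l=\exp(l^3)$ with probability $(lt_l)^{-2}$, $l\ge1$, and is zero otherwise.

## 4. Tools and technical results

In this section A2–A5 are in force, and we write $\xi_j$ for $\xi_{nj}$. Since $\sqrt{Q_n(t)}\le M/t$, integrating the tails gives

$$E|\xi_j|\le M,\qquad E\xi_j^2\le2M^2,\qquad E(|\xi_j|-L)_+\le M^2/L.\tag{4.1}$$

For $\delta>0$ we have $E\max_j|\xi_j|\le\delta\sqrt n+n\int_{\delta\sqrt n}^\infty Q_n(t)\,dt$. So A4 gives

$$E\max_j|\xi_j|=o(\sqrt n).\tag{4.2}$$

By duality and the Cauchy–Schwarz inequality, every square-integrable function $\beta$ of $W_n$ satisfies

$$\sum_j(E\beta\xi_j)^2\le\lambda_nE\beta^2.\tag{4.3}$$

For a class $\mathcal H$ define

$$e_k=E\Big\|\sum_{j\le k}\varepsilon_j\delta_{X_j}\Big\|_{\mathcal H},\qquad\varphi(\mathcal H)=\limsup_k\frac{e_k}{\sqrt k}.$$

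We use four known inequalities.

**(I)** [Freedman (1975).] A martingale started at zero, with increments bounded by $b$ and predictable variation at most $v$, ends at or above $t>0$ with probability at most $(ev/(bt))^{t/b}$.

**(II)** [Klein and Rio (2005), Theorem 1.1.] Let $Z=\sup\sum_js_j(X_j)$ over a countable family of $n$-tuples with $Ps_j=0$, $|s_j|\le U$ and $\sum_jPs_j^2\le\sigma^2$. Then $\Pr(Z>2EZ+C(\sigma\sqrt y+Uy))\le e^{-y}$ for $y>0$.

**(III)** [Talagrand (1996).] Let $\Psi$ be convex and $\ell$-Lipschitz on Euclidean space, and let $Y$ have independent coordinates in $[-T,T]$. Then $\Pr(|\Psi(Y)-E\Psi(Y)|>t)\le C\exp(-t^2/(C\ell^2T^2))$.

**(IV)** [Ledoux, Talagrand and Zinn; see Giné and Zinn (1990), Lemma 2.3.] If $\mathcal H$ has a square-integrable envelope, then almost surely

$$\limsup_nE_\varepsilon\Big\|n^{-1/2}\sum_{j\le n}\varepsilon_j\delta_{X_j}\Big\|_{\mathcal H}\le C\varphi(\mathcal H).$$

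Put $b_n=\sqrt n/\log n$. The first lemma treats the observations with $F(X_j)$ of order at most $b_n$.

**LEMMA 4.1.** *Let $\mathcal H$ be dominated by $F\in L_2(P)$, let $\lambda_n=o(n/\log n)$ and let $\tau>0$. Then almost surely*

$$\limsup_nE_W\Big\|\frac1{\sqrt n}\sum_j\xi_j1\{F(X_j)\le\tau b_n\}\,\delta_{X_j}\Big\|_{\mathcal H}\le CM(\varphi(\mathcal H)+\tau).$$

PROOF OF LEMMA 4.1. Call the expectation on the left $Z_n$. Consider maps $w\mapsto h_w$ from $\mathbb R^n$ into $\{\pm h1\{F\le\tau b_n\}:h\in\mathcal H\}$ that are constant on the sets of a finite partition, taken from a fixed countable algebra that generates the Borel sets. There are countably many such maps. Since $\sum_j\xi_j=0$, approximating a maximizing choice of $h_w$ by them gives

$$Z_n=\sup\sum_js_j(X_j),\qquad s_j(x)=n^{-1/2}E_W\big[\xi_j\,(h_{W}(x)-Ph_{W})\big].$$

Here $Ps_j=0$ and $|s_j|\le2M\tau/\log n$. Applying (4.3) for each $x$ and integrating, we get $\sum_jPs_j^2\le(\lambda_n/n)PF^2=o(1/\log n)$. Inequality (II) with $y=2\log n$ and the Borel–Cantelli lemma now give

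$$\limsup_n Z_n\le2\limsup_n EZ_n+CM\tau\quad\text{a.s.}$$

We bound $EZ_n$ by the usual multiplier argument (compare Lemma 4.1 of PW). Let $N(t)=\#\{j:|\xi_j|>t\}$. Symmetrization, the contraction principle and $|\xi_j|=\int_0^\infty1\{|\xi_j|>t\}\,dt$ yield

$$\sqrt n\,EZ_n\le2E\Big\|\sum_j|\xi_j|\varepsilon_j\delta_{X_j}\Big\|_{\mathcal H}\le2\int_0^\infty Ee_{N(t)}\,dt .$$

For finite $\varphi'>\varphi(\mathcal H)$ there is $B$ with $e_k\le\varphi'\sqrt k+B1\{k\ge1\}$ for all $k$. Since $EN(t)\le nQ_n(t)$, the integral is at most $\varphi'M\sqrt n+BE\max_j|\xi_j|$. Now use (4.2). □

The next lemma compares the weights at randomly chosen positions with independent signs.

**LEMMA 4.2.** *Let $x_1,\dots,x_N$, $N\le n/2$, be vectors in a seminormed space, with $\max_i\|x_i\|\le a$ and $\sum_i\|x_i\|\le A$. Let $J_1,\dots,J_N$ be a uniform sample without replacement from $\{1,\dots,n\}$, independent of $W_n$. For $L,t>0$,*

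$$E_W\Big\|\sum_i\xi_{J_i}x_i\Big\|\le L\,E_\varepsilon\Big\|\sum_i\varepsilon_ix_i\Big\|+2A\max_jE(|\xi_j|-L)_++t,$$

*except on an event, determined by the $J_i$, of probability at most*

$$\Big(\frac{eA\sqrt{2\lambda_n/n}}{t}\Big)^{t/(Ma)}.\tag{4.4}$$

PROOF OF LEMMA 4.2. Define

$$U_i=E_WE_\varepsilon\Big\|\sum_{k\le i}\xi_{J_k}x_k+L\sum_{k>i}\varepsilon_kx_k\Big\|.$$

We must bound $U_N-U_0$. Fix $i$ and set

$$\psi(v)=E_\varepsilon\Big\|\sum_{k<i}\xi_{J_k}x_k+vx_i+L\sum_{k>i}\varepsilon_kx_k\Big\|,\qquad\beta=\frac{\psi(L)-\psi(-L)}{2L}.$$

Both depend only on $W_n$ and $J_1,\dots,J_{i-1}$. The function $\psi$ is convex and $\|x_i\|$-Lipschitz. Hence $|\beta|\le\|x_i\|$, and comparison with the chord over $[-L,L]$ gives, for all $v$,

$$\psi(v)\le\tfrac12\big(\psi(L)+\psi(-L)\big)+\beta v+2\|x_i\|(|v|-L)_+ .$$

Put $v=\xi_{J_i}$ and apply $E_W$. With $D_i=|E_W\beta\xi_{J_i}|$ we obtain

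$$U_i-U_{i-1}\le D_i+2\|x_i\|\max_jE(|\xi_j|-L)_+ .$$

By (4.1), $D_i\le b\equiv Ma$. Given the past, $J_i$ is uniform on at least $n/2$ indices, so (4.3) gives

$$E(D_i\mid J_1,\dots,J_{i-1})\le\|x_i\|\sqrt{2\lambda_n/n}.$$

These bounds sum to at most $u\equiv A\sqrt{2\lambda_n/n}$. For $\theta>0$ we have $e^{\theta D_i}\le1+D_i(e^{\theta b}-1)/b$, and so

$$E\exp\Big(\theta\sum_iD_i\Big)\le\exp\big(u(e^{\theta b}-1)/b\big).$$

If $t>u$, Markov's inequality with $e^{\theta b}=t/u$ bounds $\Pr(\sum_iD_i>t)$ by (4.4). If $t\le u$, then (4.4) exceeds 1. □

Condition (1.2) enters only through the following estimate.

**LEMMA 4.3.** *Suppose that $PF^2<\infty$ and $P(F>t)\le K/(t^2\log t)$ for $t\ge2$. Then for each $y>0$, almost surely*

$$\limsup_n\frac1{\sqrt n}\sum_{j\le n}F(X_j)1\{F(X_j)>yb_n\}\le\frac{12K}y .$$

PROOF OF LEMMA 4.3. Let $N=2^k$, $s=yb_N/2$ and $\theta>0$. Since $PF^2<\infty$, almost surely $\max_{j\le N}F(X_j)\le\theta\sqrt N$ for large $k$. For $N/2<n\le N$ the quantity in the lemma is then at most $\sqrt2\sum_{j\le N}Y_j$, where

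$$Y_j=N^{-1/2}F(X_j)1\{s<F(X_j)\le\theta\sqrt N\}.$$

Integrating the tail bound gives, for large $k$,

$$\sum_jEY_j\le\frac{2K\sqrt N}{s\log s}\to\frac{8K}y,\qquad\sum_jEY_j^2\le K\,\frac{1+2\log(\theta\sqrt N/s)}{\log s}=O\Big(\frac{\log k}k\Big).$$

By (I) with $b=\theta$ and $t=2\theta$, the sum exceeds its mean by $2\theta$ with probability $O((\log k/k)^2)$. This is summable in $k$. Apply the Borel–Cantelli lemma and let $\theta\to0$. □

The last lemma shows that the order of the data hardly matters when the weights are pairwise exchangeable.

**LEMMA 4.4.** *Let $W_n$ be pairwise exchangeable. Let $x_1,\dots,x_n$ be vectors in a normed space, let $H$ be 1-Lipschitz, and put $Z(\pi)=E_WH(\sum_i\xi_{\pi(i)}x_i)$. If $\pi$ is a uniform random permutation, $t>0$ and $t\ge12M\max_i\|x_i\|$, then*

$$\Pr\big(|Z(\pi)-EZ(\pi)|\ge t\big)\le C\Big(\frac{M^2(1+\log n)}{t^2n}\sum_i\|x_i\|^2\Big)^3.$$

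PROOF OF LEMMA 4.4. Relabel so that $a_i=\|x_i\|$ is nonincreasing, and form the martingale that reveals $\pi(1),\pi(2),\dots$ in turn. Fix $\pi(1),\dots,\pi(i-1)$, and let $I$ be the set of unused indices. For $j\in I$, let $d_j$ be the $i$th martingale increment when $\pi(i)=j$. Put $d_j=0$ for $j\notin I$. Then $\sum_jd_j=0$; write $|d|$ for the Euclidean norm.

Let $g_W(j)$ be the conditional mean of $H(\sum_k\xi_{\pi(k)}x_k)$ given $W_n$ and $\pi(i)=j$. Interchanging the values $j$ and $j'$ in $\pi$ changes the argument of $H$ by $\pm(\xi_j-\xi_{j'})(x_i-x_k)$ for some $k>i$. So $|g_W(j)-g_W(j')|\le2a_i|\xi_j-\xi_{j'}|$. Thus $g_W(j)$ is a $2a_i$-Lipschitz function of $\xi_j$, the function depending on $W_n$. Writing it as the integral of its derivative and using $\sum_jd_j=0$, we get

$$|d|^2=E_W\sum_{j\in I}d_jg_W(j)\le2a_i\int_{-\infty}^\infty E\Big|\sum_jd_j1\{\xi_j>s\}\Big|\,ds .$$

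By pairwise exchangeability, for almost every $s$,

$$E\Big(\sum_jd_j1\{\xi_j>s\}\Big)^2=|d|^2\Pr(\xi_1>s\ge\xi_2)\le|d|^2Q_n(|s|).$$

It follows that $|d|\le4Ma_i$. The increments are therefore bounded by $t/3$. The predictable variation is at most

$$16M^2\sum_i\frac{a_i^2}{n-i+1}\le16M^2\,\frac{1+\log n}n\sum_ia_i^2,$$

by Chebyshev's inequality for oppositely ordered sequences. Apply (I) with $b=t/3$ to the martingale and its negative. □

## 5. Proofs for Section 2

PROOF OF THEOREMS 2.1 AND 2.3(a). Let $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ P(f-g)^2<\delta^2\}$. A Donsker class with $PF<\infty$ is totally bounded in $L_2(P)$ and satisfies $\varphi(\mathcal F_\delta)\to0$ as $\delta\to0$ [van der Vaart and Wellner (1996), Section 2.1 and Lemma 2.3.11]. So it is enough to prove that, almost surely:

- **C1.** The finite-dimensional laws of $\hat{\mathbb X}_n$ converge to those of $cG_P$.
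- **C2.** $\lim_{\delta\to0}\limsup_nE_W\min(1,\|\hat{\mathbb X}_n\|_{\mathcal F_\delta})=0$.

Both will follow from one claim. If the classes $\mathcal H_1,\mathcal H_2,\dots$ are dominated by a fixed multiple of $F$ and $\varphi(\mathcal H_i)\to0$, then

$$\lim_{i\to\infty}\limsup_nE_W\|\hat{\mathbb X}_n\|_{\mathcal H_i}=0\quad\text{a.s.}\tag{5.1}$$

PROOF OF (5.1). The hypotheses on $F$ are invariant under scaling, so we may take the multiple to be 1. Fix $\mathcal H=\mathcal H_i$ and rational $\tau,t>0$. Lemma 4.1 controls the terms with $F(X_j)\le\tau b_n$. By the strong law for $F^2$, the number of remaining terms is almost surely $O(\log^2n)$, and so eventually at most $n/2$.

Given the unordered sample, the observations whose $F$-values lie in a given range occupy uniformly random positions. Lemma 4.2 thus applies conditionally to the corresponding vectors $n^{-1/2}\delta_{X_j}$. By the contraction principle and (IV), the Rademacher term in that lemma has limit superior at most $CL\varphi(\mathcal H)$. The bounds on $a$ and $A$ used below define symmetric events, which almost surely hold for large $n$.

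Under the hypotheses of Theorem 2.1, choose $K>0$ as in Lemma 4.3, and rational $L>0$ and $y>\tau$. By (4.1) and Lemma 4.3, the terms with $F(X_j)>yb_n$ contribute at most $12MK/y$ in the limit. For the terms with $\tau b_n<F(X_j)\le yb_n$ we may take $a=y/\log n$ and, by Lemma 4.3 again, $A=13K/\tau$. The base in (4.4) then tends to zero, and the exponent is a fixed positive multiple of $\log n$. So (4.4) is eventually less than $n^{-2}$. The Borel–Cantelli lemma and (4.1) give, after letting $t\to0$,

$$\limsup_nE_W\|\hat{\mathbb X}_n\|_{\mathcal H}\le C\Big((M+L)\varphi(\mathcal H)+M\tau+\frac{M^2K}{L\tau}+\frac{MK}y\Big)\quad\text{a.s.}$$

Let $i\to\infty$, then $L,y\to\infty$, and finally $\tau\to0$.

Under the hypotheses of Theorem 2.3(a), let $L$ bound all the $|\xi_{nj}|$. Apply Lemma 4.2 to all terms with $F(X_j)>\tau b_n$. The strong law for $F^2$ allows $A=(PF^2+1)\tau^{-1}\log n$. Since $\max_{j\le n}F(X_j)=o(\sqrt n)$ a.s., we may take $a=\eta t/(5M)$. Then (4.4) is $O((n^{-\eta/2}\log n)^{5/\eta})$, which is summable. Hence

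$$\limsup_nE_W\|\hat{\mathbb X}_n\|_{\mathcal H}\le C\big((M+L)\varphi(\mathcal H)+M\tau\big)\quad\text{a.s.},$$

and (5.1) follows again. □

PROOF OF C1 AND C2. For C2, take $\mathcal H_i=\mathcal F_{1/i}$ in (5.1).

For C1, first let $f$ be bounded, and let $\zeta$ be normal with mean zero and variance $c^2\operatorname{Var}f(X_1)$. Condition on the weights and apply Lindeberg's theorem, using A2, A5 and (4.2). This shows that $\hat{\mathbb X}_n(f)\Rightarrow\zeta$ unconditionally. The second moments are bounded by (4.1), so $E|\hat{\mathbb X}_n(f)-s|\to E|\zeta-s|$ for every $s$.

The map $y\mapsto E_W|n^{-1/2}\sum_j\xi_jy_j-s|$ is convex and $\sqrt{\lambda_n/n}$-Lipschitz. Since $\lambda_n/n=o(1/\log n)$, inequality (III) shows that, almost surely,

$$E_W|\hat{\mathbb X}_n(f)-s|\to E|\zeta-s|\quad\text{for all rational }s.$$

These are convex functions of $s$, so their right derivatives converge wherever the limit is differentiable. The right derivative is $2\Pr_W(\hat{\mathbb X}_n(f)\le s)-1$. Thus $\hat{\mathbb X}_n(f)\Rightarrow\zeta$ almost surely.

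Now let $f$ be a rational linear combination of members of $\mathcal F$. Apply what was just proved to $f1\{|f|\le i\}$. Apply (5.1) to $\mathcal H_i=\{f1\{|f|>i\}\}$, for which $\varphi(\mathcal H_i)^2\le Pf^21\{|f|>i\}\to0$. Together these give the same conclusion for $f$. There are countably many such $f$, and the Cramér–Wold device yields C1. □

PROOF OF THEOREM 2.3(b). Let $\tilde{\mathbb X}_n$ be the process obtained by permuting the weights uniformly at random. The permuted weights satisfy A1–A5, so $\tilde{\mathbb X}_n\Rightarrow cG_P$ almost surely, by Theorem 2.1 of PW.

Let $H$ be bounded and Lipschitz on $l^\infty(\mathcal F)$. Given the unordered sample, apply Lemma 4.4 to the vectors $x_i=n^{-1/2}\delta_{X_i}$. Almost surely $\max_i\|x_i\|\to0$ and $\sum_i\|x_i\|^2\le PF^2+1$ eventually. The bound in the lemma is then summable, and therefore

$$E_WH(\hat{\mathbb X}_n)-E_WH(\tilde{\mathbb X}_n)\to0\quad\text{a.s.}$$

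Use this for the functions $\min(1,\|z\|_{\mathcal F_{1/i}})$, and for the sines and cosines of rational linear combinations of coordinates. This countable family yields C1 and C2. □

PROOF OF THEOREM 2.2. By Lemma 4.7 of PW, the $V_{n1}$ are uniformly square integrable. Hence $\sigma_n^2\equiv\operatorname{Var}V_{n1}\to c^2$, the law $\mu$ has mean 1, and $V_n^*\equiv\max_jV_{nj}$ satisfies $E(V_n^*)^2=o(n)$. Since $\mu$ is not degenerate, $\mu[0,1-\gamma)>0$ for some $\gamma\in(0,1)$.

The construction has stages $l=1,2,\dots$, and we suppress the index $l$ on the parameters. Choose $L\ge\max(2,l^6)$ with $\mu(L,2L)>0$. Then choose an integer $R\ge2$ such that $1/R$ is less than both $\mu(L,2L)$ and $\mu[0,1-\gamma)$.

*Step 1: the weights.* Let $n=Rm$ be large, and let $\Pi_n$ be a partition of $\{1,\dots,n\}$ into $R$ numbered blocks of size $m$. Call $V_n$ *rich* if it has at least $m$ entries in $(L,2L)$ and at least $m$ in $[0,1-\gamma)$. The probability of this tends to 1. We divide the entries of $V_n$ into $R$ bundles of size $m$ in one of two ways.

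The *even division* is as follows. If $V_n$ is rich, start the first bundle with $m$ entries from $[0,1-\gamma)$. Replace them one at a time by entries from $(L,2L)$ until the total first reaches $m$. The total is then in $[m,m+2L]$, and at least $\gamma m/(2L)$ entries of the bundle exceed $L$. Deal the other entries in decreasing order, cyclically, to the other bundles. If $V_n$ is not rich, deal all entries in this way to all $R$ bundles. Cyclic dealing gives totals that differ by at most $V_n^*$. So in both cases every total is within $V_n^*+2L$ of $m$.

The *sorted division* puts the $m$ largest entries in the first bundle, the next $m$ in the second, and so on.

Let $\beta_1$ and $\beta_2$ be the values of $E\sum_{r\le R}(\text{total of bundle }r-m)^2$ for the two divisions. Then $\beta_1=o(n)$ and $\beta_2\ge m^2\Pr(V_n\text{ is rich})$. The corresponding quantity for the block totals of $V_n$ itself is

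$$\beta_0=n\sigma_n^2\,\frac{n-m}{n-1},$$

which is of exact order $n$. Use the sorted division with probability $\theta_n=(\beta_0-\beta_1)/(\beta_2-\beta_1)$, and the even division otherwise. For large $n$ we have $\theta_n\in(0,1)$, and $\theta_n\to0$. Assign the bundles to the blocks of $\Pi_n$ by a uniform random bijection, and arrange each bundle uniformly within its block. This defines $W_n$.

Each $W_{nj}$ is a uniformly chosen entry of $V_n$, so the marginals agree. For $i\ne j$, the covariance of $W_{ni}$ and $W_{nj}$ takes one value $c_1$ within blocks and one value $c_2$ across blocks. These are determined by

$$n\big(\sigma_n^2+(m-1)c_1\big)=\beta_0,\qquad\sigma_n^2+(m-1)c_1+(n-m)c_2=0 .$$

The covariances of $V_n$ solve the same equations. So (i) holds for any choice of $\Pi_n$.

*Step 2: the class.* For large $t$, put

$$g=\Big\lfloor\frac{\log t}{R\log R}\Big\rfloor,\qquad q=\frac{l^2}{t^2g},\qquad\kappa=\Big\lceil\frac{\gamma g}{4L}\Big\rceil,\qquad N=\Big\lceil\frac{2g}q\Big\rceil .$$

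Then $Rq\le2l^2R^2\log R/(t^2\log t)$. Since (1.2) fails, there are arbitrarily large $t$ with $Rq\le P(F>t)$. Take such a $t$, large enough for the finitely many requirements below. Choose disjoint sets $E_1,\dots,E_R\subset\{F>t\}$, each of probability $q$. Cut each of them into finitely many *cells* of a common probability $p$, which is chosen last and very small. Let

$$\mathcal F_l=\{t1_A:\ A\text{ is a union of at most }\kappa\text{ cells of a single }E_r\}.$$

Consider a sample of size $k$. Let $\nu_r$ be the number of observations in $E_r$, and for a cell $B$ put $s_B=\sum_{j\le k}\varepsilon_j1_B(X_j)$. Then

$$\Big\|\sum_{j\le k}\varepsilon_j\delta_{X_j}\Big\|_{\mathcal F_l}\le t\max_r\min(\kappa,\nu_r)+t\kappa\max_B(|s_B|-1)_+ .$$

The first maximum has mean at most

$$\min(\kappa,kq)+E\max_r|\nu_r-kq|\le\sqrt{\kappa kq}+\sqrt{Rkq}.$$

For integers $s$ we have $(|s|-1)_+^4\le s^4-s^2$, and $E(s_B^4-s_B^2)=3k(k-1)p^2$. There are at most $1/p$ cells, so the second maximum has mean at most $\sqrt k\,(3p)^{1/4}$. For large $t$ we have $\kappa\le g/L$. Thus, for $t$ large and then $p$ small,

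$$\sup_kE\Big\|\frac1{\sqrt k}\sum_{j\le k}\varepsilon_j\delta_{X_j}\Big\|_{\mathcal F_l}\le\frac l{\sqrt L}+l\sqrt{\frac Rg}+t\kappa(3p)^{1/4}\le\frac3{l^2}.$$

Put $\mathcal F=\{F\}\cup\bigcup_l\mathcal F_l$, a countable class with envelope $F$. By symmetrization, the expected supremum of the empirical process over $\bigcup_{l\ge l_0}\mathcal F_l$ is at most $6\sum_{l\ge l_0}l^{-2}$, for every sample size. The rest of $\mathcal F$ is a finite subset of $L_2(P)$. Hence $\mathcal F$ is $P$-Donsker.

*Step 3: the partitions.* Let $I_l$ be the set of multiples of $R$ in $(N,2N]$. By taking $t$ large at each stage, we make these sets disjoint and ensure that Step 1 applies to all $n\in I_l$, with

$$\theta_n+\Pr(V_n\text{ is not rich})+\frac{8L}{\gamma g}\le\frac1l.\tag{5.2}$$

For $n$ in no $I_l$ put $W_n=V_n$. For $n\in I_l$ choose $\Pi_n$ uniformly at random, independently for different $n$ and independently of the data. Consider three events.

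(a) Each $E_r$ contains at least $g$ of $X_1,\dots,X_N$. We *mark* the first $g$ in each $E_r$.

(b) No cell contains two of $X_1,\dots,X_{2N}$.

(c) For some $n\in I_l$ and every $r$, the indices of the marked observations in $E_r$ lie in block $r$ of $\Pi_n$.

By Chebyshev's inequality, (a) fails with probability at most $2R/g$. Event (b) fails with probability at most $2N^2p$. Given data satisfying (a), each $n\in I_l$ succeeds in (c) with probability at least

$$\Big(\frac{m-g}n\Big)^{Rg}=R^{-Rg}\Big(1-\frac gm\Big)^{Rg}\ge\frac1{2t},$$

because $R^{Rg}\le t$ and $Rg^2/m\le R^2l^2/(2t^2)$. For large $t$ there are at least $N/R-1\ge t^2/R-1$ independent attempts. So we can arrange that (a), (b) and (c) all hold with probability at least $1-l^{-2}$. By the Borel–Cantelli lemma and Fubini's theorem, the partitions can be fixed so that, for almost every data sequence, the three events hold for all large $l$.

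*Step 4: divergence.* Fix such a data sequence and such an $l$, and take $n$ from (c). Suppose that $V_n$ is rich and the even division is used. The first bundle goes to some block $r$. The $g$ marked observations in $E_r$ then receive a sample without replacement from that bundle. The number of them with weight above $L$ is hypergeometric, with mean at least $\gamma g/(2L)$ and variance at most its mean. By Chebyshev's inequality it is at least $\kappa$, except with probability at most $8L/(\gamma g)$.

Let $A$ be the union of the cells of $\kappa$ such observations. Then $t1_A\in\mathcal F_l$, and by (b) the set $A$ contains no other observation among the first $n$. Since $\sqrt n\le3gt/l$ and $L-1\ge L/2$,

$$\hat{\mathbb X}_n(t1_A)\ge\frac{t\kappa(L-1)}{\sqrt n}\ge\frac{\gamma l}{24}.$$

By (5.2), $\Pr_W(\|\hat{\mathbb X}_n\|_{\mathcal F}\ge\gamma l/24)\ge1-1/l$. This proves (ii). □

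PROOF OF PROPOSITION 2.1. For odd $n$ use the delete-$\lfloor n/2\rfloor$ jackknife. For even $n$ fix $\theta_{n1},\dots,\theta_{n,n/2}\in\{-1,0,1\}$, and let $s_n$ be the number of nonzero values. Define

$$\xi_{n,2i-1}=-\xi_{n,2i}=\begin{cases}\theta_{ni}\varepsilon_0,&\theta_{ni}\ne0,\\ \varepsilon_i,&\theta_{ni}=0.\end{cases}$$

Then A2–A5 hold with $c=1$, and $\lambda_n=2\max(1,s_n)$ for even $n$. Put $d_i=f(X_{2i-1})-f(X_{2i})$ and $T_n=n^{-1/2}\sum_i\theta_{ni}d_i$.

The conditional characteristic function of $\hat{\mathbb X}_n(f)$ has the factor $\cos(uT_n)$. Under weak convergence, characteristic functions converge locally uniformly, and a normal one has no zeros. So a normal limit forces $T_n\to0$. We choose the $\theta_{ni}$ at random, independently for different $n$, and show that $\limsup T_n>0$ almost surely. Fubini's theorem then gives a fixed choice.

(a) Let $f=\pm1$ with equal probabilities. Let $\theta_{ni}$ be independent signs for $i\le s_n=\lfloor rn/(2\log n)\rfloor$, and zero otherwise. Given the data, $\sqrt nT_n/2$ is a sum of $k$ independent signs, where $k\sim rn/(4\log n)$ almost surely. Such a sum exceeds $\sqrt{k\log k}$ with probability $k^{-1/2+o(1)}$. These probabilities are not summable over even $n$, so the second Borel–Cantelli lemma gives $\limsup T_n\ge\sqrt r$.

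(b) Let the $\theta_{ni}$ be independent, equal to each of $\pm1$ with probability $r_n/8$. Almost surely $s_n\le r_nn/2$ for large $n$. Put $k_l=l^2$. Choose rapidly increasing even $N_l$ such that $(r_n/8)^{k_l}\ge n^{-1/2}$ for all $n\ge N_l$, and $\sum_l4k_l/N_l\le1/2$. Let $f$ equal $t_l=\sqrt{N_l}/k_l$ with probability $4k_l/N_l$, and zero otherwise. Then $Pf^2=\sum_l4/k_l<\infty$.

The number of $i\le N_l/2$ with $|d_i|=t_l$ is binomial, with mean at least $2k_l$. By Chebyshev's inequality and the Borel–Cantelli lemma, it is almost surely at least $k_l$ for large $l$. Select $k_l$ such indices, and let $n\in(N_l,2N_l]$ be even. With probability at least $n^{-1/2}/2$, we have $\theta_{ni}=\operatorname{sign}d_i$ at all selected indices and the other terms of $T_n$ have a nonnegative sum. In that case $T_n\ge k_lt_l/\sqrt{2N_l}=1/\sqrt2$. These probabilities have an infinite sum, so $\limsup T_n\ge1/\sqrt2$. □
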